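# Estimating Per-Class Statistics under Unknown Instance-Dependent Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mislabeled examples distort the mean and covariance of every class, and one line of Label Noise Learning (LNL) repairs these statistics before building a classifier. Existing corrections need an accurate transition matrix and assume that all instances of a class are mislabeled in the same way. We remove both requirements for features that are the sum of a class-specific signal, lying on independent affine subspaces, and a shared perturbation. The subspaces and all distributions are unknown, the classes may overlap heavily, and the label noise may be any function of the signal in which the clean label dominates by a margin. Our method, Contrast Splitting Estimation (CSE), solves one semidefinite program built from the noisy first- and second-order statistics. It recovers the clean priors, the clean means and the average transition matrix at the rate $n^{-1/2}$, and a closed-form third-order step does the same for every class covariance. It uses no anchor points, clean examples or repeated labels. For $C$ balanced labels, it suffices that the clean label is, by a margin, the most probable one and more probable than $2/C$. We prove that this threshold is sharp for second-order statistics. For bounded signals, we also prove that the entire clean distribution is identifiable, even below the threshold.

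**Index Terms**—Label noise, Instance-dependent noise, Statistic estimation, Identifiability.

## 1 Introduction

Large training sets are rarely labeled without error, and the errors are not spread evenly. An atypical example is more likely to be mislabeled than a typical example of the same class. A practical LNL method therefore has to cope with noise that depends on the instance and is not known in advance.

LNL methods commonly select examples that appear clean [11], use a robust loss [10], or estimate statistics of the clean distribution. In the third family, RoG [14] estimates class means and covariances after discarding outliers. NESC [8] and Per-Class Statistic Estimation (PCSE) [19] avoid sample selection by writing each clean statistic as a linear combination of noisy ones.

However, the coefficients of this combination come from a transition matrix, so an error in that matrix becomes a bias. Under instance-dependent noise the clean means can even lie outside the span of the noisy means (Section 6), and then no choice of coefficients works. Luo et al. [19] leave statistic estimation under instance-dependent noise as an open problem. Some structure is unavoidable here, since one noisy label per instance does not identify general instance-dependent noise [18].

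We solve this problem in a nonparametric extension of the discriminant model used by RoG and PCSE. That model represents a class as a point plus a shared Gaussian perturbation. We replace the point by an arbitrary distribution on an unknown affine subspace, and the Gaussian by an arbitrary centered distribution. The label noise may then depend on the position within the subspace.

Our method, **C**ontrast **S**plitting **E**stimation (CSE), never estimates the noise function. It subtracts the global second-order statistic from that of each noisy class, which cancels the perturbation. Each resulting *contrast* is a sum of one piece per clean class. We show that dominance of the clean label makes the correct splitting into pieces the only solution of a system of linear matrix inequalities, and that this solution is stable.

Our contributions are as follows:

- **Estimation.** We give a polynomial-time estimator with explicit $O(n^{-1/2})$ error bounds for every clean mean and second-order statistic (Theorems 1 and 2). The noise function needs no smoothness, parametric form or genericity.
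- **Identifiability.** For bounded signals, one noisy label determines the clean posterior and the instance-dependent transition matrix, for every $C\ge2$ (Theorem 3).
- **Sharpness.** We show that the threshold $2/C$ cannot be lowered for second-order statistics, that per-class covariances require more than second order, and that disjoint subspaces cannot replace independent ones (Theorem 4).

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 derives the method, Section 5 states the guarantees, Section 6 works through an example, and Section 7 concludes.

## 2 Related Work

### 2.1 Class-Conditional Label Noise

An unknown transition matrix can be identified from anchor points [17] or sufficiently scattered posteriors [16]. Recent work replaces these conditions by an exponential tilting model, with $\sqrt n$-consistent estimation [29], or by marginal independence within classes [13]. In econometrics, Chen et al. identify a misclassified regressor from a moment restriction on the regression error [4] or from its independence [5]. These results use a transition matrix that does not vary within a class.

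### 2.2 Instance-Dependent Label Noise

Existing guarantees use several noisy labels or conditionally independent proxies [18], distilled examples in binary problems [6], or noise that is symmetric or tied to the decision boundary [21]. Other methods combine finitely many transition matrices and rely on anchor points [23], [27]. Yao et al. [28] also use latent features to model the noise, and fit their model by variational inference.

To our knowledge, no earlier method recovers the statistics of overlapping nonparametric classes at the parametric rate from one label whose noise function is unknown and nonparametric.

### 2.3 Subspace Mixtures and Matrix Decompositions

The closest data model is that of Chakraborty and Nguyen [3], who study unlabeled mixtures of perturbed distributions on affine subspaces. They allow more general subspaces, but their perturbations belong to a specified parametric family. Gassiat et al. [9] allow an unknown perturbation whose coordinate blocks are independent. Robust subspace clustering [24] needs a perturbation small enough for individual points to be assigned.

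We borrow three ideas. Cancelling an unknown covariance by subtraction comes from array processing [22]. Describing joint block structure by linear commutation equations is due to work on joint block diagonalization [2], [20]. The proof of Theorem 3 follows the coprimality principle of multichannel blind deconvolution [12].

When every class signal is a point, our decomposition is a standard tensor decomposition [15]. For larger blocks, Cai and Li [1] recover the finest decomposition through a nonconvex program, under uniqueness conditions. In our setting the finest decomposition need not be unique, and its blocks need not be classes. The new step is to select the classes directly by convex inequalities and to derive stability from label dominance alone.

## 3 Preliminaries

We observe $n$ independent copies of $(X,\widetilde Y)$, where $X\in\mathbb R^d$ is the feature and $\widetilde Y\in[\![C]\!]=\{1,\dots,C\}$ is a noisy version of the clean label $Y$. Any feature extractor is regarded as fixed independently of this sample. All second moments are finite.

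We write $\|\cdot\|$ for the Euclidean or spectral norm, $A^\dagger$ for the pseudo-inverse, and $\operatorname{sym}(A)=(A+A^\top)/2$. A hat denotes an estimate. Table 1 lists the remaining notation.

**TABLE 1.** Main notation.

| Notation | Meaning |
|---|---|
| $\bar x=(1,x)$, $e_0=(1,0,\dots,0)$ | Augmented vectors in $\mathbb R^{d+1}$ |
| $\pi_i>0$, $\widetilde\pi_i$ | Clean and noisy class priors |
| $\mu_i$, $\sigma_i$, $\Sigma_i$ | $\mathbb E[X\mid Y=i]$, $\mathbb E[XX^\top\mid Y=i]$, $\sigma_i-\mu_i\mu_i^\top$ |
| $T_{ij}$ | Average transition probability $P(\widetilde Y=j\mid Y=i)$ |
| $m$, $m_j$, $M$ | $\mathbb E[\bar X]$, $\mathbb E[\mathbf 1\{\widetilde Y=j\}\bar X]$, $\mathbb E[\bar X\bar X^\top]$ |
| $g_j$ | Centered label indicator $\mathbf 1\{\widetilde Y=j\}-\widetilde\pi_j$ |

### 3.1 Linear Correction of Noisy Statistics

Under class-conditional noise, the noisy means satisfy $\widetilde\pi_j\widetilde\mu_j=\sum_iT_{ij}\pi_i\mu_i$, which can be solved when $T$ is known and invertible. PCSE solves a system of this form with $T$ replaced by $\sum_{i,j}\pi_iT_{ij}K_{ij}$, where $K_{ij}$ swaps coordinates $i$ and $j$. The two matrices agree for symmetric binary noise, but not in general.

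Theorem 2 of [19] asserts convergence even for a biased $\widehat T$. This cannot hold as stated, because $\widehat T=I$ meets its hypothesis and returns the noisy means. Consistency without an accurate transition matrix requires additional information, which we obtain from the second-order statistics.

### 3.2 Generative Classifier

RoG and PCSE predict the class maximizing $\mu_i^\top\Sigma^{-1}x-\frac12\mu_i^\top\Sigma^{-1}\mu_i+\log\pi_i$, where
$$\Sigma=\sum_i\pi_i\Sigma_i=\mathbb E[XX^\top]-\sum_i\pi_i\mu_i\mu_i^\top. \tag{1}$$
The clean priors and means therefore suffice to recover this classifier.

## 4 Our Proposed Method

We make one assumption on the features and one on the noise.

**Assumption 1 (Independent class subspaces).** *We have $X=Z+\xi$, where $\xi$ has mean zero and is independent of $(Z,Y,\widetilde Y)$. There are subspaces $V_1,\dots,V_C\subseteq\mathbb R^{d+1}$, whose sum $V$ is direct, such that $\bar Z\in V_Y$ almost surely.*

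We take each $V_i$ to be minimal. Affine subspaces of dimensions $r_i$ in general position satisfy the assumption when $\sum_i(r_i+1)\le d+1$. The observed classes may have different, full-rank covariances.

No separation is implied. For example, if $Z$ is bounded and $\xi$ has Laplace coordinates of large scale, the clean posterior is uniformly close to the prior. Anchor points and sufficient scattering then both fail.

The signal $Z$ determines $Y$. Define the noise function and its excess over chance by
$$T_j(z)=P(\widetilde Y=j\mid Z=z),\qquad \Delta_j(z)=T_j(z)-\widetilde\pi_j .$$
Then $P(\widetilde Y=j\mid Y=i,X=x)=\mathbb E[T_j(Z)\mid Y=i,X=x]$, which in general depends on $x$.

**Assumption 2 (Dominant clean label).** *For some $\gamma\in(0,1]$, almost surely, $\Delta_Y(Z)>0$ and $|\Delta_j(Z)|\le(1-\gamma)\Delta_Y(Z)$ for all $j\ne Y$.*

Since $\sum_j\Delta_j=0$, this requires $C\ge3$. The following lemma gives two sufficient conditions.

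**Lemma 1 (Sufficient conditions for dominance).** *Assumption 2 holds with margin $\gamma>0$ in each of the following cases.*

1. *The noisy priors are uniform, and $T_Y(Z)\ge\gamma+\max\{2/C,\ \max_{j\ne Y}T_j(Z)\}$ almost surely.*
2. *We have $T_Y(Z)\ge1-\eta$ almost surely, and $\gamma\le\min\{1-2\eta-\widetilde\pi_i+\widetilde\pi_j,\ 1-\eta-\widetilde\pi_i-\widetilde\pi_j\}$ for all $i\ne j$.*

In particular, every noise bound $\eta<1/2$ is covered for $C\ge4$ balanced labels.

Let $\Pi_i$ be the matrix that is the identity on $V_i$ and vanishes on the other $V_k$ and on $V^\perp$. Then $\Pi_i\bar Z=\mathbf 1\{Y=i\}\bar Z$. Taking expectations gives
$$\Pi_im=\pi_i\bar\mu_i,\qquad e_0^\top\Pi_im_j=\pi_iT_{ij}. \tag{2}$$
Because $m,m_j\in V$, it suffices to learn the action of $\Pi_i$ on $V$.

For this purpose we use the contrasts $D_j=\mathbb E[g_j\bar X\bar X^\top]$, which depend only on the noisy priors, means and covariances. Expand $X=Z+\xi$. The terms linear in $\xi$ vanish because $\mathbb E\xi=0$, and the quadratic term vanishes because $\mathbb Eg_j=0$. Hence
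$$D_j=\sum_i\mathbb E\big[\mathbf 1\{Y=i\}\Delta_j(Z)\bar Z\bar Z^\top\big]. \tag{3}$$

The $i$-th summand is $\Pi_iD_j$, so this matrix is symmetric. Assumption 2 also gives $\Pi_i(D_i\pm D_k)\succeq0$ for $k\ne i$. We impose these properties on the empirical contrasts, up to a tolerance $\varepsilon\ge0$:
$$
\begin{aligned}
\min_{\rho,P_1,\dots,P_C}\ \rho\quad\text{s.t.}\quad
&\textstyle\sum_iP_i=I,\qquad \|P_i\|\le\rho,\\
&\|P_i\widehat D_j-\widehat D_jP_i^\top\|\le2\varepsilon\rho&&\forall i,j,\\
&\operatorname{sym}\big(P_i(\widehat D_i\pm\widehat D_k)\big)\succeq-2\varepsilon\rho I&&\forall i\ne k.
\end{aligned}\tag{4}
$$
This is a semidefinite program, and it does not require the dimensions of the $V_i$.

It remains to recover the covariances. Let $\Omega$ be the second-moment matrix of $(0,\xi)$. Define $u_i=\mathbb E[g_i\bar X]$ and $H_i(w)=\mathbb E[g_i(w^\top\bar X)\bar X\bar X^\top]$, assuming finite third moments. The same expansion shows that, for every $w$,
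$$
\begin{aligned}
H_i(w)&=\mathbb E[g_i(w^\top\bar Z)\bar Z\bar Z^\top]+(w^\top u_i)\Omega+u_i(\Omega w)^\top+(\Omega w)u_i^\top,\\
\Omega w&=Mw-\mathbb E[(w^\top\bar Z)\bar Z].
\end{aligned}\tag{5}
$$

Choose $w_i=\Pi_i^\top e_0$, so that $w_i^\top\bar Z=\mathbf 1\{Y=i\}$, and put
$$s_i=Mw_i-\Pi_im,\qquad G_i=H_i(w_i)-\Pi_iD_i-u_is_i^\top-s_iu_i^\top,\qquad c=\sum_iw_i^\top u_i. \tag{6}$$
Here $c=\mathbb E[\Delta_Y(Z)]\in(0,1]$ is the excess of the label accuracy over chance. By (5), $s_i=\Omega w_i$ and $G_i=(w_i^\top u_i)\Omega$. Therefore
$$\Omega=\frac1c\sum_iG_i,\qquad A_i:=\mathbb E[\mathbf 1\{Y=i\}\bar X\bar X^\top]=\Pi_i(M-\Omega)+\pi_i\Omega. \tag{7}$$

**Algorithm 1.** Contrast Splitting Estimation.

**Input:** the noisy sample and a tolerance $\varepsilon$ (specified in Theorem 2).

1. Compute the empirical versions of $\widetilde\pi_j,m,m_j,M,u_j,D_j$.
2. Solve (4) to obtain $\widehat P_1,\dots,\widehat P_C$.
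3. Obtain $\widehat\pi_i,\widehat\mu_i,\widehat T_{ij}$ from (2), with $\widehat P_i$ in place of $\Pi_i$, and obtain $\widehat\Sigma$ from (1).
4. Set $\widehat w_i=\widehat P_i^\top e_0$, and evaluate (6) and (7) with empirical quantities.
5. Let $\widehat\sigma_i$ be the lower right $d\times d$ block of $\operatorname{sym}(\widehat A_i)/\widehat\pi_i$, and set $\widehat\Sigma_i=\widehat\sigma_i-\widehat\mu_i\widehat\mu_i^\top$.

**Output:** the estimated clean statistics and the classifier of Section 3.2.

**Remark 1.** Program (4) has $C(d+1)^2+1$ variables and $O(C^2)$ matrix inequalities of size $O(d)$. Our proofs apply, with other constants, to any feasible point whose value is within a constant factor of the optimum. For $\varepsilon>0$, standard convex optimization finds such a point in polynomial time.

## 5 Theoretical Analyses

This section gives the error bounds (Section 5.1), the identifiability result (Section 5.2), and the impossibility results (Section 5.3). All proofs are in the **supplementary material**.

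### 5.1 Estimation Error Bound

Let $W=\mathbb E[\Delta_Y(Z)\bar Z\bar Z^\top]$, whose range is $V$. Let $\lambda$ be its smallest nonzero eigenvalue, and let $\kappa=\sqrt{\|W\|/\lambda}$. The algorithm does not use $\gamma$, $\lambda$ or $\kappa$.

**Theorem 1 (Exact and stable splitting).** *Let Assumptions 1 and 2 hold, and let the symmetric matrices $\widehat D_j$ satisfy $\max_j\|\widehat D_j-D_j\|\le\varepsilon$. Then (4) has a minimizer. Every minimizer satisfies $\|\widehat P_i\|\le\kappa$ and*
$$\|(\widehat P_i-\Pi_i)v\|\le\alpha\|v\|\quad\forall v\in V,\ i\in[\![C]\!],\qquad\text{where }\ \alpha=\frac{14\,C\kappa^2\varepsilon}{\gamma\lambda}. \tag{8}$$
*In particular, the noisy priors, means and covariances determine all $\pi_i$, $\mu_i$ and $T_{ij}$, and the pooled covariance $\Sigma$.*

**Theorem 2 (Estimation error bounds).** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. Suppose that either*

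- *$\|\bar X\|\le R$ almost surely, and $\theta=\sqrt{8/n}\,\big(1+\sqrt{2\log(1/\delta)}\big)$; or*
- *$\mathbb E\|\bar X\|^6\le R^6$, and $\theta=\sqrt{8/(n\delta)}$.*

*Run Algorithm 1 with $\varepsilon=3R^2\theta$, so that $\alpha=42C\kappa^2R^2\theta/(\gamma\lambda)$. Let $n$ be large enough that $4\alpha R\le\min\{c/C,\min_i\pi_i\}$. Then, with probability at least $1-\delta$, for all $i,j$,*
$$|\widehat\pi_i-\pi_i|\le2\alpha R,\qquad \|\widehat\mu_i-\mu_i\|\le\frac{4\alpha R(1+\|\mu_i\|)}{\pi_i},\qquad |\widehat T_{ij}-T_{ij}|\le\frac{8\alpha R}{\pi_i},$$
$$\|\widehat\sigma_i-\sigma_i\|\le\frac{\alpha}{\pi_i}\Big(\frac{240\,C\kappa R^3}{c}+4R\|\sigma_i\|\Big).$$

Thus all clean means and covariances are estimated at the rate $n^{-1/2}$. Three factors govern the error:

- **The label noise** enters only through $\gamma$, $c$ and the spectrum of $W$. The irregularity of the noise function plays no role.
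- **The class structure** enters through $C$, the priors and $W$. Nearly dependent subspaces or weak signal directions make $\lambda$ small.
- **The perturbation and the dimension** enter only through the size of the moments. Heavier overlap increases the required sample size polynomially and causes no bias.

**Remark 2.** If $\bar X$ has bounded sub-Gaussian norm, covariance concentration [26] permits $\varepsilon=O(\sqrt{(d+\log(C/\delta))/n})$ in Theorem 1, for $n\ge d+\log(C/\delta)$. With $C,\gamma,\lambda$ and $\min_i\pi_i$ fixed, the means then have error $O(\sqrt{d/n})$. This order is optimal even for Gaussian classes with clean labels.

**Remark 3.** The model need only hold approximately. Suppose the observed feature $X^\circ$ satisfies $\mathbb E\|X^\circ-X\|^2\le\omega^2$, where the deviation may depend on both labels. Each contrast then moves by at most $2R\omega+\omega^2$, so Theorem 1 applies after this amount is added to $\varepsilon$.

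**Remark 4.** If $\xi$ is Gaussian, Stein's identity [25] gives
$$\mathbb E[\mathbf 1\{Y=i\}f(\bar X)]=\mathbb E\big[(w_i^\top\bar X)f(\bar X)-s_i^\top\nabla f(\bar X)\big]$$
for every continuously differentiable $f$ with bounded gradient. In that case the solution of (4) also corrects smooth losses of nonlinear classifiers.

### 5.2 Identifiability of the Clean Distribution

The full noisy distribution determines more than two moments, and under a weaker noise condition.

**Theorem 3 (Identifiability from one noisy label).** *Let $C\ge2$. Consider the models satisfying Assumption 1 in which $Z$ is bounded and, almost surely, $\Delta_Y(Z)>\Delta_j(Z)$ for all $j\ne Y$. Within this family, the law of $(X,\widetilde Y)$ determines the law of $(Z,\xi,Y,\widetilde Y)$. In particular, it determines $P(Y\mid X)$ and $P(\widetilde Y\mid Y,X)$ almost everywhere.*

For balanced noisy labels, the condition says only that the clean label is the most probable one. We claim no algorithm or rate under this weaker condition.

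### 5.3 Sharpness of the Conditions

**Theorem 4 (Impossibility results).**

1. *For every $C\ge2$ there is a family of models indexed by $t\in[1/2,1]$ that satisfy Assumption 1, have uniform noisy priors, and obey $T_Y(Z)=(1+t)/C$ and $T_j(Z)\le1/C$ for $j\ne Y$. Their noisy means and covariances do not depend on $t$, but their clean means are pairwise different.*
2. *For every $C\ge3$ there are two models satisfying Assumptions 1 and 2 with the same noisy priors, means and covariances, but different clean per-class covariances.*
3. *For every $C\ge3$ there are two models with the same law of $(X,\widetilde Y)$ and different clean means. They satisfy Assumptions 1 and 2, except that the class signals lie on disjoint parallel affine subspaces.*

Taking $t$ close to $1$ in part 1 shows that $2/C$ in Lemma 1 cannot be lowered for any method based on noisy first- and second-order statistics. Part 2 explains the third-order step in Algorithm 1. The example in part 3 also shows that the label noise cannot be allowed to depend freely on $\xi$.

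## 6 An Illustrative Example

We report no experiments. Instead, we compare the estimators on an example where their limits can be computed exactly.

Let $C=3$, and let $a_1,a_2,a_3,b_1,b_2,b_3$ be orthonormal. Take $Y$ uniform, an independent uniform sign $S$, and $Z=a_Y+Sb_Y$, so that $\mu_i=a_i$. The label is kept with probability $(2+S)/4$ and is otherwise redrawn uniformly. The perturbation is any centered distribution with a finite sixth moment.

Both assumptions hold with $\gamma=1/2$, and $T$ is symmetric with noise rate $1/3$. Writing $a_*$ and $b_*$ for the averages of the $a_i$ and $b_i$, the noisy means are
$$\widetilde\mu_j=a_*+\tfrac12(a_j-a_*)+\tfrac14(b_j-b_*).$$

Each linear correction in Table 2 multiplies $\widetilde\mu_j-a_*$ by a factor $s$, and has squared error $\frac23[(s/2-1)^2+s^2/16]$. The choice $s=8/5$ gives the orthogonal projection of $\mu_j$ onto the span of the noisy means.

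**TABLE 2.** Error of each estimated class mean as $n\to\infty$.

| Estimator | $s$ | Error |
|---|---|---|
| Noisy mean | $1$ | $\sqrt{5/24}\approx0.456$ |
| Inversion of the exact $T$ | $2$ | $\sqrt{1/6}\approx0.408$ |
| PCSE with the exact $T$ | $3/2$ | $\sqrt{13/96}\approx0.368$ |
| Best linear combination of noisy means | $8/5$ | $\sqrt{2/15}\approx0.365$ |
| CSE, without $T$ | – | $0$ |

## 7 Conclusion and Future Work

We have shown that, for perturbed independent class subspaces, clean per-class statistics can be recovered under unknown instance-dependent label noise. The method has three main properties:

- **Few inputs.** It needs one noisy label per example and no transition matrix.
- **Explicit guarantees.** One convex program attains the parametric rate.
- **A sharp threshold.** For balanced labels, no method using the same second-order statistics can lower $2/C$.

Open questions include efficient estimation throughout the range of Theorem 3, which contains the binary case, and subspaces whose total dimension exceeds $d+1$. Features trained on the same noisy sample also require a separate analysis.

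---

# Supplementary Material

## 1 Proof of Lemma 1

*Proof.* Fix $j\ne Y$. In the first case, $\Delta_Y-\Delta_j=T_Y-T_j\ge\gamma$ and $\Delta_Y+\Delta_j\ge T_Y-2/C\ge\gamma$. In the second case, $0\le T_j\le\eta$ gives the same two lower bounds. Hence $|\Delta_j|\le\Delta_Y-\gamma\le(1-\gamma)\Delta_Y$, since $\Delta_Y\le1$. In particular, $\Delta_Y\ge\gamma>0$. □

## 2 Proof of Theorem 1

*Proof.* **Normalization.** Let $W_i=\mathbb E[\mathbf 1\{Y=i\}\Delta_i(Z)\bar Z\bar Z^\top]$. Since $\Delta_Y>0$ and $V_i$ is minimal, $W_i$ is positive semidefinite with range $V_i$. Write $W_i=U_iU_i^\top$ with $U_i$ of full column rank.

By Assumption 1, $U=[U_1,\dots,U_C]$ has full column rank, and $W=UU^\top$. Hence
$$U^\dagger U=I,\qquad\|U^\dagger\|=\lambda^{-1/2},\qquad\|U\|\|U^\dagger\|=\kappa.$$
Moreover, $\Pi_i=UJ_iU^\dagger$, where $J_i$ is the coordinate projection onto block $i$. Let $N=I-UU^\dagger$ be the orthogonal projection onto $V^\perp$.

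The $i$-th summand of (3) equals $U_iB_j^{(i)}U_i^\top$ for a symmetric matrix $B_j^{(i)}$. For $j=i$ this summand is $W_i$. For $j\ne i$, Assumption 2 places it between $-(1-\gamma)W_i$ and $(1-\gamma)W_i$ in the semidefinite order. With $B_j=\operatorname{diag}(B_j^{(1)},\dots,B_j^{(C)})$, we obtain
$$D_j=UB_jU^\top,\qquad B_i^{(i)}=I,\qquad\|B_j^{(i)}\|\le1-\gamma\quad(j\ne i). \tag{S1}$$

**Feasibility.** Let $P_i=\Pi_i+N/C$. These matrices sum to $I$. They preserve $V$ and $V^\perp$, so $\|P_i\|\le\max\{\|\Pi_i\|,1/C\}\le\kappa$. Also, $P_iD_j=U_iB_j^{(i)}U_i^\top$ is symmetric and $P_i(D_i\pm D_k)\succeq0$.

Replacing the $D_j$ by $\widehat D_j$ changes each constraint matrix by at most $2\kappa\varepsilon$ in norm. Thus this point is feasible with $\rho=\kappa$. By compactness a minimizer exists, and its value is at most $\kappa$.

**Constraints on a minimizer.** Fix $l$, and put $P=\widehat P_l$ and $\tau=4\kappa\varepsilon$. Returning from $\widehat D_j$ to $D_j$ in (4) gives, for all $j$ and all $k\ne l$,
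$$\|PD_j-D_jP^\top\|\le\tau,\qquad\operatorname{sym}(P(D_l\pm D_k))\succeq-\tau I. \tag{S2}$$
Let $Q=U^\dagger PU$, with blocks $Q_{ik}$, and let $\beta=\tau/\lambda$. Multiplying (S2) by $U^\dagger$ on the left and $(U^\dagger)^\top$ on the right yields
$$\|QB_j-B_jQ^\top\|\le\beta,\qquad\operatorname{sym}(Q(B_l\pm B_k))\succeq-\beta I. \tag{S3}$$

**Off-diagonal blocks.** Let $i\ne k$ be arbitrary. By (S1), the $(i,k)$ block of $QB_k-B_kQ^\top$ is $Q_{ik}-B_k^{(i)}Q_{ki}^\top$. Hence
$$\|Q_{ik}\|\le\beta+(1-\gamma)\|Q_{ki}\|.$$
The same holds with $i$ and $k$ exchanged. Applying it to the larger of the two norms gives $\|Q_{ik}\|\le\beta/\gamma$.

**Diagonal blocks.** Let $k\ne l$. The $(k,k)$ block of the second condition in (S3) reads
$$\operatorname{sym}(Q_{kk}B_l^{(k)})\pm\operatorname{sym}(Q_{kk})\succeq-\beta I.$$
Using both signs, we get $\|\operatorname{sym}(Q_{kk})\|\le\beta+(1-\gamma)\|Q_{kk}\|$. The first condition with $j=k$ gives $\|Q_{kk}-Q_{kk}^\top\|\le\beta$. Adding the symmetric and antisymmetric parts and rearranging, we find $\|Q_{kk}\|\le3\beta/(2\gamma)$.

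These bounds hold for every $l$, and $\sum_lU^\dagger\widehat P_lU=I$. The remaining block therefore satisfies $\|Q_{ll}-I\|\le3(C-1)\beta/(2\gamma)$. The off-diagonal part of $Q$ has norm at most $(C-1)\beta/\gamma$. Consequently,
$$\|Q-J_l\|\le\frac{5C\beta}{2\gamma}. \tag{S4}$$

**The component outside $V$.** Since $ND_k=0$, (S2) gives $\|NPD_k\|\le\tau$ for every $k$. Multiplying by $(U^\dagger)^\top$ gives $\|NPUB_k\|\le\tau/\sqrt\lambda$. The $k$-th column block of this matrix is $NPU_k$. Hence $\|NPU\|\le\sqrt C\,\tau/\sqrt\lambda$.

**Conclusion.** For $v\in V$ we have $v=UU^\dagger v$, so
$$(P-\Pi_l)v=U(Q-J_l)U^\dagger v+NPUU^\dagger v .$$
The norm of this vector is at most
$$\Big(\frac{5C\kappa\beta}{2\gamma}+\sqrt C\beta\Big)\|v\|\le\frac{7C\kappa\beta}{2\gamma}\|v\|=\alpha\|v\|.$$
This proves (8). The last claim follows by taking $\varepsilon=0$ and using (2) and (1). □

## 3 Proof of Theorem 2

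*Proof.* Note that $R\ge1$. Since $\bar Z=\mathbb E[\bar X\mid Z]$, Jensen's inequality gives $\mathbb E\|\bar Z\|^s\le R^s$ for $1\le s\le6$. Thus $\lambda\le R^2$ and $\alpha\ge42\kappa\theta$. Also, $0\preceq\Omega\preceq M$ and $\|M\|\le R^2$.

**Concentration.** Consider the random vector
$$\Phi=\big(1,\mathbf 1\{\widetilde Y=1\},\dots,\mathbf 1\{\widetilde Y=C\}\big)\otimes\big(1,\ \bar X/R,\ \bar X^{\otimes2}/R^2,\ \bar X^{\otimes3}/R^3\big).$$
We have $\mathbb E\|\Phi\|^2\le8$, so its sample mean has mean squared error at most $8/n$.

Under the moment condition, Markov's inequality bounds the error by $\theta$ with probability at least $1-\delta$. In the bounded case, changing one example changes the error by at most $2\sqrt8/n$, and McDiarmid's inequality gives the same conclusion. We work on this event.

Every raw moment of order $s\le3$, with or without a noisy-label indicator, then has Frobenius error at most $R^s\theta$. By the triangle inequality,
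$$\|\widehat u_j-u_j\|\le3R\theta,\qquad\|\widehat D_j-D_j\|\le3R^2\theta,\qquad\|\widehat H_j(w)-H_j(w)\|\le3R^3\theta\|w\|\quad\forall w.$$
In particular, Theorem 1 applies.

**First-order statistics.** Since $m\in V$,
$$\|\widehat P_i\widehat m-\Pi_im\|\le\kappa R\theta+\alpha R\le2\alpha R, \tag{S5}$$
and the same holds for each $m_j$. Hence $|\widehat\pi_i-\pi_i|\le2\alpha R\le\pi_i/2$. For any quantity $y$ with estimate $\widehat y$, it follows that
$$\Big\|\frac{\widehat y}{\widehat\pi_i}-\frac y{\pi_i}\Big\|\le\frac2{\pi_i}\Big(\|\widehat y-y\|+2\alpha R\Big\|\frac y{\pi_i}\Big\|\Big). \tag{S6}$$
Taking $y=\pi_i\mu_i$ and $y=\pi_iT_{ij}$ gives the stated bounds for $\widehat\mu_i$ and $\widehat T_{ij}$.

**The perturbation covariance.** Below, expectations are over a fresh example, with $\widehat w_i$ held fixed. Theorem 1 gives $\|\widehat w_i\|\le\kappa$ and $|\widehat w_i^\top\bar Z-\mathbf 1\{Y=i\}|\le\alpha\|\bar Z\|$. By the second identity in (5) and by (S5),
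$$\|\widehat s_i-\Omega\widehat w_i\|\le\kappa R^2\theta+2\alpha R+\alpha R^2\le4\alpha R^2.$$

Using $\|\widehat u_i\|\le2R$, we obtain
$$
\begin{aligned}
\|\widehat H_i(\widehat w_i)-H_i(\widehat w_i)\|&\le3\kappa R^3\theta\le\alpha R^3,\\
\|\mathbb E[g_i(\widehat w_i^\top\bar Z)\bar Z\bar Z^\top]-\Pi_iD_i\|&\le\alpha R^3,\\
\|\widehat P_i\widehat D_i-\Pi_iD_i\|&\le3\kappa R^2\theta+\alpha R^2\le2\alpha R^3,\\
\|\widehat u_i\widehat s_i^\top-u_i(\Omega\widehat w_i)^\top\|&\le8\alpha R^3+3\kappa R^3\theta\le9\alpha R^3,\\
|\widehat w_i^\top(\widehat u_i-u_i)|\,\|\Omega\|&\le3\kappa R^3\theta\le\alpha R^3.
\end{aligned}
$$
Apply the first identity in (5) at $w=\widehat w_i$ and add these errors, counting the fourth twice. This gives $\|\widehat G_i-(\widehat w_i^\top\widehat u_i)\Omega\|\le23\alpha R^3$.

Since $u_i\in V$, we also have $|\widehat w_i^\top\widehat u_i-w_i^\top u_i|\le3\kappa R\theta+\alpha R\le2\alpha R$. Therefore $\widehat c\ge c-2C\alpha R\ge c/2$, and
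$$\|\widehat\Omega-\Omega\|\le46\,C\alpha R^3/c .$$

**Second-order statistics.** The matrix $M-\Omega=\mathbb E[\bar Z\bar Z^\top]$ has range $V$, and $0<\widehat\pi_i\le3/2$. From (7),
$$\|\widehat A_i-A_i\|\le\alpha R^2+\kappa R^2\theta+2\alpha R^3+\big(\kappa+\tfrac32\big)\|\widehat\Omega-\Omega\|\le120\,C\kappa\alpha R^3/c.$$
Symmetrizing and taking a block do not increase this error. Applying (S6) with $y=\pi_i\sigma_i$ completes the proof. □

## 4 Proof of Theorem 3

We use three classical facts. The first two can be found in [7].

- The singular points of an analytic hypersurface form a set of smaller dimension.
- A holomorphic function defined outside an analytic set of codimension at least two extends across that set.
- Two entire functions of one variable, of exponential type and with the same zeros and multiplicities, have ratio $e^{p+qs}$ for constants $p,q$ (Hadamard's factorization theorem).

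*Proof.* For $t\in\mathbb C^{d+1}$, define
$$F_j(t)=\mathbb E[\mathbf 1\{\widetilde Y=j\}e^{t^\top\bar Z}],\qquad F=\sum_jF_j,\qquad G=F_1-\widetilde\pi_1F.$$
These functions are entire and of exponential type, because $Z$ is bounded.

**The set $\mathcal Z=\{F=G=0\}$ has codimension at least two.** Write $F=a+b$ and $G=a_g+b_g$, where $a,a_g$ are the contributions of $\{Y=1\}$ and $b,b_g$ are those of $\{Y\ne1\}$. Let $w=\Pi_1^\top e_0$. Translating $t$ by $sw$ multiplies $a$ and $a_g$ by $e^s$ and leaves $b$ and $b_g$ unchanged.

The function $h=ab_g-a_gb$ vanishes on $\mathcal Z$ and satisfies $h(t+sw)=e^sh(t)$. Since $F(0)=1$ and $G(0)=0$,
$$h(0)=-a_g(0)=-\mathbb E[\mathbf 1\{Y=1\}\Delta_1(Z)].$$
This is nonzero, because $\Delta_Y$ is the strict maximum of numbers summing to zero. Hence $\{h=0\}$ is a proper analytic set, invariant under translation by $\mathbb Cw$.

Suppose $\mathcal Z$ has a component of codimension one. Then it contains a nonempty open piece $\mathcal H$ of the regular part of $\{h=0\}$. For $t\in\mathcal H$ and small $s$, we have $t+sw\in\mathcal H$, so $e^sa(t)+b(t)=0$. Thus $a=b=0$ on $\mathcal H$.

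Now $a$ depends only on the restriction of the functional $t$ to $V_1$, and $b$ only on its restriction to $\bigoplus_{i\ne1}V_i$. By Assumption 1, these are disjoint sets of variables in suitable linear coordinates. Neither function vanishes at the origin, so $\{a=b=0\}$ has codimension at least two. It cannot contain $\mathcal H$, which is a contradiction.

**Comparison of two models.** Let primes denote a second model with the same law of $(X,\widetilde Y)$. Let $\varphi,\varphi'$ be the characteristic functions of $(0,\xi),(0,\xi')$. For real $t$,
$$F_j(\mathrm it)\varphi(t)=F_j'(\mathrm it)\varphi'(t). \tag{S7}$$
Near the origin $\varphi$ and $\varphi'$ are nonzero. Cross-multiplication and analytic continuation give $F_jF'=F_j'F$ everywhere. The noisy priors agree, so also $GF'=G'F$.

The ratios $F'/F$ and $G'/G$ therefore define one holomorphic function outside $\mathcal Z$. It extends to an entire function $r$ with $F'=rF$. By symmetry, $F=r'F'$ for an entire $r'$. Thus $rr'=1$, and $r=e^\psi$ for an entire $\psi$ with $\psi(0)=0$.

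On each complex line through the origin, $F$ and $F'$ have exponential type and the same zeros. Hence $\psi$ is linear on every such line, and therefore linear. Its gradient is $\mathbb E\bar Z'-\mathbb E\bar Z=0$, since both expectations equal $\mathbb E\bar X$. So $F=F'$ and $F_j=F_j'$, which determines the law of $(Z,\widetilde Y)$.

Summing (S7) over $j$ gives $\varphi=\varphi'$ on the dense set where $F(\mathrm it)\ne0$, and hence everywhere by continuity. Finally, $Y=\arg\max_j\Delta_j(Z)$ is determined by the law of $(Z,\widetilde Y)$, and $\xi$ is independent of the other variables. □

## 5 Proof of Theorem 4

*Proof.* The noisy means and covariances are determined by $\widetilde\pi$, $M$ and the contrasts, because $\mathbb E[\bar X\bar X^\top\mid\widetilde Y=j]=M+D_j/\widetilde\pi_j$.

**Part 1.** Read class indices modulo $C$, and let $\{a_k,b_k\}$ be an orthonormal basis of $\mathbb R^{2C}$. Draw an index $K$ and a sign $S$ independently and uniformly. Set $Y=K$ if $S=1$ and $Y=K+1$ otherwise. Define
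$$Z=a_K+\frac St\,b_K,\qquad T_j(Z)=\frac{1+tS\,(\mathbf 1\{j=K\}-\mathbf 1\{j=K+1\})}{C}.$$
Let $\xi$ be Gaussian with covariance $4I-\frac1{Ct^2}\sum_kb_kb_k^\top$, which is positive definite.

The $2C$ values of $Z$ are linearly independent, so Assumption 1 holds. The noisy priors are uniform, and the $T_j$ have the stated values. The moments $\mathbb EX=\frac1C\sum_ka_k$ and $\mathbb E[XX^\top]=\frac1C\sum_ka_ka_k^\top+4I$ do not depend on $t$. With $b_k^0=(0,b_k)$, neither do the contrasts
$$D_j=\frac2{C^2}\sum_k\big(\mathbf 1\{j=k\}-\mathbf 1\{j=k+1\}\big)\operatorname{sym}\big(\bar a_k(b_k^0)^\top\big).$$
However, $\mu_i=\frac12(a_i+a_{i-1})+\frac1{2t}(b_i-b_{i-1})$ is different for each $t$.

**Part 2.** Let $a_1,\dots,a_C,b$ be orthonormal, let $Y$ be uniform, and let $\zeta$ be independent of $Y$. Set
$$Z=a_Y+\mathbf 1\{Y=1\}\zeta b,\qquad T_j(Z)=q\,\mathbf 1\{j=Y\}+(1-q)/C,$$
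where $q=1/2$ when $Y\ne1$. Consider the following two models, both with Gaussian $\xi$.

- In the first, $\zeta$ is a uniform sign, $q=1/2$ on class 1, and $\xi$ has covariance $I$.
- In the second, $\zeta$ equals $0,2,-2$ with probabilities $\frac12,\frac14,\frac14$. On class 1, $q=3/4$ if $\zeta=0$ and $q=1/4$ otherwise. The covariance of $\xi$ is $I-bb^\top/C$.

In both models, $\mathbb E[q\zeta^s\mid Y=1]$ equals $\frac12,0,\frac12$ for $s=0,1,2$. Hence the noisy priors are uniform, $\Delta_j=q(\mathbf 1\{j=Y\}-1/C)$, and the contrasts agree. Both assumptions hold, with $\gamma=(C-2)/(C-1)$.

The change in the covariance of $\xi$ offsets the increase of $\mathbb E\zeta^2$ from $1$ to $2$, so $M$ also agrees. But $\Sigma_2$ is the covariance of $\xi$, which differs between the models.

**Part 3.** Let $Y,Y'$ be independent and uniform. Let $\nu,\nu'\in\mathbb R^C$ be independent of them and of each other, with independent Laplace coordinates of scale $L$. With $e_1,\dots,e_C$ the standard basis of $\mathbb R^C$, set
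$$X=(e_Y+\nu,\ e_{Y'}+\nu').$$
Let $\widetilde Y$ equal $Y$ or $Y'$ according to an independent fair coin.

In the first model the clean label is $Y$, the signal is $Z=(e_Y,e_{Y'}+\nu')$, and the perturbation is $\xi=(\nu,0)$. The class signals lie on disjoint parallel affine subspaces, and $\xi$ is independent of $(Z,Y,\widetilde Y)$. Moreover,
$$\Delta_j(Z)=\tfrac12\big(\mathbf 1\{j=Y\}-\tfrac1C\big)+\tfrac12\big(P(Y'=j\mid Z)-\tfrac1C\big).$$
The likelihood ratios between values of $Y'$ are at most $e^{2/L}$, so the second term tends to zero uniformly as $L\to\infty$. Since $1/(C-1)\le1/2$, Assumption 2 holds with $\gamma=1/4$ for large $L$.

The second model takes $Y'$ as the clean label and exchanges the roles of the two halves of $X$. It has the same observed law. The clean means are $(e_i,\mathbf 1/C)$ in the first model and $(\mathbf 1/C,e_i)$ in the second, where $\mathbf 1$ is the all-ones vector.

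Finally, the first model can also be written with $Z=(e_Y,\mathbf 1/C)$ and $\xi=X-Z$, and the second likewise. The subspaces are then independent and $\xi$ is independent of $(Z,Y)$, but the noisy label depends on $\xi$. This proves the comment following Theorem 4. □
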